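# JFB without Conditioning: Exact Descent Thresholds for Implicit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-Free Backpropagation (JFB) trains an implicit network by differentiating one application of its fixed point operator. For a $\gamma$-contractive operator, existing theory guarantees descent on one sample if the Gram matrix of the weight derivatives is invertible and has condition number at most $1/\gamma$. We remove both requirements when the operator is a stack of dense layers and activations whose Lipschitz constants multiply to at most $\gamma$. JFB then has relative error at most $\gamma$ in every layer. This is a special case of a theorem for general architectures and batches, which gives descent whenever a layerwise, diagonally scaled condition number is below $(1+\sqrt{1-\gamma^2})^2/\gamma^2$. The threshold and the accompanying angle bound are exact. Above the threshold, JFB can diverge on a convex quadratic from almost every initialization. We also find the exact threshold for each budget of additional Jacobian-vector products.

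---

Implicit networks define their inferences through an equation (Bai et al. 2019). Given data $d$ and weights $\Theta$, the output is

$$
\mathcal N_\Theta(d)=S_\Theta(u_d^\star),\qquad\text{where}\quad u_d^\star=T_\Theta(u_d^\star;d). \tag{1}
$$

The exact gradient of a loss contains the inverse of $I-\partial T_\Theta/\partial u$. JFB, introduced by Wu Fung et al. (2022), replaces this inverse by the identity. Their main theorem shows that the result is a descent direction for the loss of one sample. Besides smoothness and separate weights for $S_\Theta$ and $T_\Theta$, it assumes that $T_\Theta(\cdot\,;d)$ is a $\gamma$-contraction, and that the Gram matrix of the weight derivatives is invertible with condition number at most $1/\gamma$. That theorem leaves three questions open.

- ▸ How much conditioning does a general network need?
- ▸ Do ordinary multilayer networks need any?
- ▸ When does JFB descend on a batch?

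We answer them with one theorem and a converse. The exact threshold is

$$
\kappa_\gamma\triangleq\frac{1+s}{1-s}=\frac{(1+s)^2}{\gamma^2},\qquad\text{where}\quad s\triangleq\sqrt{1-\gamma^2}. \tag{2}
$$

More importantly, the condition number compared with $\kappa_\gamma$ may be measured **separately at each layer, after an arbitrary rescaling of each sample**. For a dense layer and one sample this number equals one, so the assumption disappears. Proofs are in the appendix.

## 1 Why Revisit Conditioning?

**The assumption excludes basic networks.** Take $T_\Theta(u;d)=\sigma(Wu+Ud+b)$. The Gram matrix of its weight derivative is

$$
(\|u\|^2+\|d\|^2+1)\operatorname{diag}(\sigma')^2 .
$$

One inactive ReLU makes it singular. For $\sigma=\tanh$ and $\gamma=0.9$, the bound $1/\gamma$ requires the slopes of all neurons to agree within about $5\%$. Wu Fung et al. report that training succeeds without enforcing the bound, and suggest that the worst case is rare. For this network and one sample, we show that descent never fails.

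**Later work retains it.** The phantom gradient criterion of Geng et al. (2021, Remark 1) reduces to the same bound $1/\gamma$ for JFB. Gelphman et al. (2025, 2026) assume this bound in their descent and stochastic convergence theorems for optimal control. Descent has also been established for nonsmooth splitting operators (McKenzie et al. 2023; Li et al. 2026). Bolte et al. (2023) avoid conditioning, but their error bound is additive and gives only approximate stationarity. Dandapanthula and Ramdas (2025) prove convergence of JFB for models with a scalar state.

**Limitations.** Our conditioning-free result concerns one sample, as does the original theorem. It also requires a contraction bound at each layer, which is stronger than contraction of $T_\Theta$ alone. Theorem 3.2 shows that neither restriction can simply be dropped. Convolutions, residual blocks and deep encoders fall under the general theorem, and a condition on them remains.

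## 2 Modular Network Formulation

Fix a batch $(d_i,y_i)$, $i=1,\dots,N$, with fixed points $u_i\in\mathbb R^n$. Weights carry the Euclidean (Frobenius) norm, and Jacobians carry the operator norm. Set

$$
\mathcal L(\Theta)\triangleq\sum_i\ell(y_i,\mathcal N_\Theta(d_i)),\qquad g\triangleq\nabla\mathcal L,\qquad
h\triangleq\sum_i\nabla_\Theta\,\ell\big(y_i,S_\Theta(T_\Theta(u;d_i))\big)\Big|_{u=u_i}.
$$

JFB steps along $-h$, which is a descent direction when $\langle g,h\rangle>0$.

**Assumption 2.1.** *The operator is a composition of modules, $T_\Theta(\cdot\,;d)=F_L\circ\dots\circ F_1$, each of which may depend on $d$. The weights split as $\Theta=(\theta_0,\dots,\theta_L)$, where $S_\Theta$ uses only $\theta_0$ and $F_l$ uses only $\theta_l$. The maps $\ell$, $S_\Theta$ and $F_l$ are continuously differentiable in their states and weights near the points where they are evaluated. With $B_i\triangleq\partial_uT_\Theta(u_i;d_i)$, each $I-B_i$ is invertible.*

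Thus each $u_i$ is locally a $C^1$ function of $\Theta$. A module may have no weights, as with an activation. The choice $L=1$ is always available, so the decomposition does not restrict the architecture.

**Loop Jacobians.** Let $A_{l,i}$ and $M_{l,i}$ be the Jacobians of $F_l$ with respect to its input and to $\theta_l$, taken during the evaluation of $T_\Theta(u_i;d_i)$. Going once around the feedback loop, starting at the output of module $l$, gives

$$
C_{l,i}\triangleq(A_{l,i}\cdots A_{1,i})(A_{L,i}\cdots A_{l+1,i}).
$$

**Assumption 2.2.** *For every sample $i$ and every module $l$ with weights, $\|C_{l,i}\|\le\gamma$.*

Unless stated otherwise, $0<\gamma<1$.

**Remark 2.1.** Assumption 2.2 holds if the Lipschitz constants of the modules multiply to at most $\gamma$. This is how spectral normalization enforces contraction. For $L=1$, it follows from $\gamma$-contractivity of $T_\Theta$.

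**Scaled condition numbers.** Let $K_l$ be the block Gram matrix $(M_{l,i}M_{l,j}^\top)_{i,j\le N}$. Define $\kappa^{(l)}\ge1$ as the least number for which

$$
D\preceq K_l\preceq\kappa^{(l)}D\quad\text{for some}\quad D=\operatorname{diag}(\omega_1I,\dots,\omega_NI),\quad \omega_i\ge0. \tag{3}
$$

If no such number exists, put $\kappa^{(l)}=\infty$. Otherwise the minimum is attained, by compactness. Finally, set

$$
\kappa\triangleq\max_{1\le l\le L}\kappa^{(l)} .
$$

For $N=1$ and $K_l\neq0$, $\kappa^{(l)}$ is the usual condition number of $K_l$. The readout $S_\Theta$ does not enter $\kappa$.

**Dense modules.** Call module $l$ *dense* if $\theta_l$ is a matrix that enters $F_l$ only through an additive term $\theta_la$, where the vector $a$ depends only on the module's input and on $d$. The standard example is $x\mapsto Wx+Ud+b$, with $a=(x,d,1)$. If $a_i$ is the value of $a$ on sample $i$, then

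$$
M_{l,i}^\top z=za_i^\top,\qquad K_l=G\otimes I,\qquad G_{ij}\triangleq\langle a_i,a_j\rangle. \tag{4}
$$

For nonzero $a_i$, $\kappa^{(l)}$ is therefore the best condition number of $G$ under diagonal scaling. For $N=1$ it equals one.

## 3 Backpropagation

We compare JFB with the exact gradient at the output of each module. Let $v_i$ be the gradient of $u\mapsto\ell(y_i,S_\Theta(u))$ at $u_i$, and put $E_{l,i}\triangleq A_{L,i}\cdots A_{l+1,i}$. The backward signals that reach module $l$ under JFB and under exact differentiation are

$$
z_{l,i}\triangleq E_{l,i}^\top v_i,\qquad z^\star_{l,i}\triangleq E_{l,i}^\top(I-B_i^\top)^{-1}v_i .
$$

The matrix $E_{l,i}$ may be singular. Nevertheless, Lemma A.1 gives

$$
z_{l,i}=(I-C_{l,i}^\top)\,z^\star_{l,i}. \tag{5}
$$

Hence the relative error of the signal is at most $\gamma$ at every module with weights. Only the passage from this signal to the module's own weights can increase the error. Controlling that passage gives the main theorem.

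**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\kappa<\kappa_\gamma$. Put $c\triangleq(\kappa_\gamma-\kappa)/(\kappa_\gamma+\kappa)$. Then*

$$
2s\langle g,h\rangle\ \ge\ c\left(s^2\|g\|^2+\|h\|^2\right), \tag{6}
$$

*and the same inequality holds for each pair of blocks $(g_l,h_l)$. In particular, $h=0$ if and only if $g=0$. Otherwise $-h$ is a descent direction for $\mathcal L$, and*

$$
\cos\angle(g,h)\ \ge\ \frac{\kappa_\gamma-\kappa}{\kappa_\gamma+\kappa}.
$$

This contains the theorem of Wu Fung et al. For $N=L=1$, the matrix $K_1$ is a diagonal block of their Gram matrix, so their hypothesis gives $\kappa\le1/\gamma<\kappa_\gamma$. For dense networks, no rank or conditioning hypothesis is left, and nonexpansive layers are allowed too.

**Corollary 3.1.** *Let $N=1$ and let every module with weights be dense. If Assumptions 2.1 and 2.2 hold with $\gamma\le1$, then*

$$
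\|g_l-h_l\|\le\gamma\|g_l\|\quad\text{for every } l,
$$

*and $-h$ is a descent direction whenever $g\ne0$.*

**Remark 3.1.** Because these bounds are blockwise, descent persists when each module has its own positive step size. By continuity, it also persists when $h$ is evaluated at sufficiently accurate approximate fixed points.

**Exactness.** The next theorem shows that $\kappa$ determines the worst case, for every Gram matrix of one sample and for every batch fed to a wide enough dense layer. Consider the one-module networks

$$
T_\theta(u;d_i)=B_iu+M_i\theta,\qquad S(u)=u, \tag{7}
$$

in either of two settings.

1. $N=1$, and $M_1$ is any nonzero matrix with $n\ge2$ rows.
2. $M_i\theta=\theta a_i$ for any nonzero vectors $a_1,\dots,a_N$, and $n\ge2N$.

**Theorem 3.2.** *In either setting, let $\kappa\in[1,\infty]$ be given by (3). There are matrices $B_i$ of norm $\gamma$ with the following properties.*

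*(a) For the squared loss and suitable labels, $g$ and $h$ are nonzero at $\theta=0$, and $\cos\angle(g,h)=(\kappa_\gamma-\kappa)/(\kappa_\gamma+\kappa)$, read as $-1$ if $\kappa=\infty$. In particular, descent fails if $\kappa\ge\kappa_\gamma$.*

*(b) Let $\kappa>\kappa_\gamma$. For $\ell(y,u)=\frac12\langle y,u\rangle^2$ and suitable labels, $\mathcal L$ is a convex quadratic with minimum zero, yet the iterates $\theta^{t+1}=\theta^t-\alpha_th(\theta^t)$ satisfy $\mathcal L(\theta^t)\to\infty$. This holds for every $\theta^0$ outside one hyperplane and all $\alpha_t>0$ with $\sum_t\alpha_t=\infty$.*

Several ingredients of these proofs are classical. For $N=L=1$, the angle estimate is an instance of the generalized Wielandt inequality (see Lin and Sinnamon 2012). Scaling against block-diagonal perturbations comes from robust control (Doyle 1982). Lemma A.3 uses the optimality condition for diagonal preconditioning (Forsythe and Straus 1955; Qu et al. 2022). The scalar linear case of (5) appears in Dandapanthula and Ramdas (2025).

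**Convergence.** Below the threshold, the usual analysis of biased gradients (Ajalloeian and Stich 2020) turns (6) into rates.

**Corollary 3.2.** *Suppose $\mathcal L\ge0$ has a $\beta$-Lipschitz gradient on a convex set containing the iterates. Suppose the hypotheses of Theorem 3.1 hold at all iterates with a common $\gamma$ and a common upper bound $\kappa<\kappa_\gamma$, and define $c$ from these.*

*(a) If $\Theta^{t+1}=\Theta^t-\alpha h(\Theta^t)$ with $0<\alpha\le c/(s\beta)$, then*

$$
\sum_{t\ge0}\|\nabla\mathcal L(\Theta^t)\|^2\le\frac{2\mathcal L(\Theta^0)}{\alpha cs}.
$$

*(b) Let $\mathcal L$ instead be an expected loss, and impose the hypotheses of Theorem 3.1 only on single samples. Suppose the sample gradients satisfy $\mathbb Eg_d=\nabla\mathcal L$ and $\mathbb E\|g_d\|^2\le V\|\nabla\mathcal L\|^2+V_0$, where $\delta\triangleq1-(1-c^2)V>0$. Take steps $-\alpha(c/s)h_d$ on independent samples, with $0<\alpha\le\delta/(8\beta V)$. Then*

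$$
\frac1m\sum_{t<m}\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2\le\frac4\delta\left[\frac{\mathcal L(\Theta^0)}{\alpha m}+\Big(\frac{1-c^2}2+2\beta\alpha\Big)V_0\right].
$$

For dense networks, part (b) has $c=s$ and $1-c^2=\gamma^2$, and it involves no conditioning. For the networks (7), $\kappa$ does not depend on $\theta$, so part (a) gives convergence to the minimum of any nonnegative quadratic loss. In that class, $\kappa_\gamma$ separates guaranteed convergence from possible divergence.

**Rank-deficient modules.** A module with singular $K_l$ can be compensated by the modules after it.

**Proposition 3.1.** *Let $N=1$, let Assumptions 2.1 and 2.2 hold, and let $\|A_{l,1}\|\le1$ for $l\ge2$. Suppose $1\le\bar\kappa<\kappa_\gamma$ and*

$$
\sum_{l\ge j}\lambda_{\max}(K_l)\le\bar\kappa\sum_{l\ge j}\lambda_{\min}(K_l)\qquad\text{for } j=1,\dots,L.
$$

*Then (6) holds for the full vectors $g$ and $h$, with $\bar\kappa$ in place of $\kappa$.*

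**Batches above the threshold.** Large or strongly correlated batches have $\kappa\ge\kappa_\gamma$. Descent can then be certified for a particular step, or restored by whitening, without solving any equation in $I-B_i$.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let module $l$ have weights.*

*(a) For any batch,*

$$
s^2\langle g_l,h_l\rangle\ \ge\ \|h_l\|^2-\gamma\sum_i\|z_{l,i}\|\,\|M_{l,i}h_l\| .
$$

*(b) If the module is dense and the $a_i$ are linearly independent, then $\tilde h_l\triangleq\sum_{i,j}(G^{-1})_{ij}\,z_{l,i}a_j^\top$ satisfies $\langle g_l,\tilde h_l\rangle>0$ whenever $g_l\neq0$.*

*(c) If the $a_i$ are nonzero and linearly dependent, there are two dense networks (7), with $\|B_i\|\le\gamma$, that have the same $a_i$, $u_i$ and $z_{1,i}$ but opposite nonzero gradients.*

So a rule that uses only these quantities can guarantee descent exactly when the nonzero layer inputs are linearly independent. The whitening in (b) is familiar from feedforward optimizers (Martens and Grosse 2015; Benzing 2022).

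**Neumann backpropagation.** With $k-1$ additional Jacobian products, one can replace $v_i$ by $\sum_{j<k}(B_i^\top)^jv_i$ (Liao et al. 2018; Geng et al. 2021). Denote the resulting gradient estimate by $h^{(k)}$.

To compare it with other solvers, take $N=L=1$. A *$k$-term scheme* is any deterministic procedure that receives $v_1$, makes at most $k-1$ adaptive products with $B_1$ or $B_1^\top$, and returns a vector $z$ without inspecting $M_1$. Its direction is $-M_1^\top z$. Krylov, Anderson and Broyden solvers for the backward equation have this form.

**Theorem 3.3.** *Theorem 3.1 holds for $h^{(k)}$ with $\gamma^k$ in place of $\gamma$ in (2). Hence $-h^{(k)}$ is a descent direction whenever $g\neq0$ and*

$$
\gamma^k<\frac{2\sqrt\kappa}{1+\kappa}. \tag{8}
$$

*Conversely, let $\kappa<\infty$ satisfy the reverse strict inequality. In all sufficiently large dimensions, every $k$-term scheme fails to descend on some network (7) with $N=1$, $\|B_1\|\le\gamma$, condition number $\kappa$ and $g\neq0$.*

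In our notation, the criterion of Geng et al. gives $\gamma^k<1/\kappa$. For large $\kappa$, (8) needs about half as many terms, and no scheme of this form has a larger threshold.

## 4 Examples

Table 1 lists the threshold on the condition number of the Gram matrix of $\partial T_\Theta/\partial\Theta$ for one sample.

| $\gamma$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Earlier bound $1/\gamma$ | 10 | 2 | 1.11 | 1.01 |
| Any architecture (Theorem 3.1) | 398 | 13.9 | 2.55 | 1.33 |
| Dense layers (Corollary 3.1) | no limit | no limit | no limit | no limit |

*Table 1: Conditioning thresholds for descent. The last row also permits singular Gram matrices.*

### 4.1 Residual Blocks and Encoders

Let $N=1$, and suppose a module ends with an additive dense layer whose input is $a\ne0$. Then $K_l=\|a\|^2I+K'$, where $K'\succeq0$ comes from the module's other weights. These may belong to a residual branch or to a data encoder. Therefore

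$$
\kappa^{(l)}\le1+\|K'\|/\|a\|^2,
$$

whatever the rank of $K'$. Multiplying the step size of those other weights by $\eta$ is a reparameterization that replaces $K'$ by $\eta K'$. The module is thus below the threshold whenever $\eta\|K'\|<(\kappa_\gamma-1)\|a\|^2$.

### 4.2 Correlated Samples

For a dense module with nonzero inputs, let $R_{ij}=\cos\angle(a_i,a_j)$ and $\rho=\|R-I\|$. If $\rho<1$, then $\kappa^{(l)}\le(1+\rho)/(1-\rho)$. The module is therefore below the threshold when

$$
\rho^2+\gamma^2<1 .
$$

For $N=2$, equalizing the diagonal is the optimal scaling, so this criterion is exact with $\rho=|\cos\angle(a_1,a_2)|$.

### 4.3 Failure with Ordinary Layers

For linearly independent $d_i=a_i$, Theorem 3.2(a) can be realized by layers shared across samples. Its proof gives $B_j=\gamma Q_j\operatorname{diag}(-1,1,\dots,1)Q_j^\top$ with $Q_j$ orthogonal. Choose vectors $a_j^*$ with $\langle a_j^*,a_i\rangle=1$ if $i=j$ and $0$ otherwise. Compose the fixed 1-Lipschitz layers

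$$
x\mapsto Q_j\sin\!\big(Q_j^\top x+\pi\langle a_j^*,d\rangle e_1\big),\qquad j=1,\dots,N,
$$

then multiply by $\gamma$ and add $\theta d$. On sample $i$, every layer fixes $0$. Its Jacobian there is the identity for $j\ne i$ and $B_i/\gamma$ for $j=i$. At $\theta=0$, this network has the same $g$ and $h$ as (7).

## 5 Conclusion

Whether JFB descends is governed by the conditioning of individual modules, up to a rescaling of the samples. The exact threshold is $(1+\sqrt{1-\gamma^2})^2/\gamma^2$. On a single sample, dense networks with layerwise Lipschitz control always satisfy it. Beyond it, JFB can ascend and even diverge. The negative results here are worst-case, and it remains open how often trained networks approach them on large batches.

## References

- Ajalloeian, A.; Stich, S. 2020. On the convergence of SGD with biased gradients. arXiv:2008.00051.
- Bai, S.; Kolter, J. Z.; Koltun, V. 2019. Deep equilibrium models. *NeurIPS*.
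- Benzing, F. 2022. Gradient descent on neurons and its link to approximate second-order optimization. *ICML*.
- Bolte, J.; Pauwels, E.; Vaiter, S. 2023. One-step differentiation of iterative algorithms. arXiv:2305.13768.
- Dandapanthula, S.; Ramdas, A. 2025. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.
- Doyle, J. 1982. Analysis of feedback systems with structured uncertainties. *IEE Proc. D* 129.
- Forsythe, G.; Straus, E. 1955. On best conditioned matrices. *Proc. AMS* 6.
- Gelphman, E.; Verma, D.; Yang, N. T.; Osher, S.; Wu Fung, S. 2025. End-to-end training of high-dimensional optimal control with implicit Hamiltonians via Jacobian-free backpropagation. arXiv:2510.00359.
- Gelphman, E.; Verma, D.; Yang, N. T.; Osher, S.; Wu Fung, S. 2026. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.
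- Geng, Z.; Zhang, X.-Y.; Bai, S.; Wang, Y.; Lin, Z. 2021. On training implicit models. arXiv:2111.05177.
- Li, X.; Kan, K.; Verma, D.; Kumar, K.; Osher, S.; Wu Fung, S. 2026. End-to-end learning of safe optimal feedback control in high dimensions with control barrier function layers. arXiv:2607.20674.
- Liao, R.; et al. 2018. Reviving and improving recurrent back-propagation. *ICML*.
- Lin, M.; Sinnamon, G. 2012. The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294.
- Martens, J.; Grosse, R. 2015. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
- McKenzie, D.; et al. 2023. Differentiating through integer linear programs with quadratic regularization and Davis-Yin splitting. arXiv:2301.13395.
- Nemirovski, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Qu, Z.; Gao, W.; Hinder, O.; Ye, Y.; Zhou, Z. 2022. Optimal diagonal preconditioning. arXiv:2209.00809.
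- Wu Fung, S.; Heaton, H.; Li, Q.; McKenzie, D.; Osher, S.; Yin, W. 2022. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*. arXiv:2103.12803.

# Appendix

## A Proofs

Three lemmas come first. Each result of Section 3 is then recalled briefly and proved.

**Lemma A.1.** *Under Assumption 2.1, $g_0=h_0$, and for $l\ge1$,*

$$
h_l=\sum_iM_{l,i}^\top z_{l,i},\qquad g_l=\sum_iM_{l,i}^\top z^\star_{l,i}. \tag{9}
$$

*Moreover, $E_{l,i}^\top B_i^\top=C_{l,i}^\top E_{l,i}^\top$, identity (5) holds, and $I-C_{l,i}$ is invertible.*

*Proof.* The fixed points do not depend on $\theta_0$, and $T_\Theta(u_i;d_i)=u_i$. Hence $g_0=h_0$. The chain rule gives $\partial T_\Theta/\partial\theta_l=E_{l,i}M_{l,i}$, and the implicit function theorem gives $\partial u_i/\partial\theta_l=(I-B_i)^{-1}E_{l,i}M_{l,i}$. These formulas yield (9).

Now drop the indices and put $P=A_l\cdots A_1$. Then $B=EP$ and $C=PE$, so $BE=EC$. With $w=(I-B^\top)^{-1}v$,

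$$
z=E^\top(I-B^\top)w=(I-C^\top)E^\top w=(I-C^\top)z^\star .
$$

Finally, $\det(I-PE)=\det(I-EP)\ne0$. ∎

**Lemma A.2.** *For vectors $x$ and $z$,*

$$
\|x-z\|\le\gamma\|x\|\quad\Longleftrightarrow\quad\kappa_\gamma\|sx-z\|^2\le\|sx+z\|^2 .
$$

*Equality on one side is equivalent to equality on the other.*

*Proof.* Expanding the squares and using $s^2=1-\gamma^2$ gives

$$
\begin{aligned}
(1-s)\|sx+z\|^2-(1+s)\|sx-z\|^2&=2s\big(2\langle x,z\rangle-s^2\|x\|^2-\|z\|^2\big)\\
&=2s\big(\gamma^2\|x\|^2-\|x-z\|^2\big).
\end{aligned}
$$

Both claims follow. ∎

**Lemma A.3.** *In either setting of Theorem 3.2, there are vectors $\xi_i^\pm\in\mathbb R^n$ and numbers $\mu_i\ge0$, not all zero, such that $\Xi^\pm\triangleq\sum_jM_j^\top\xi_j^\pm$ satisfy, for every $i$,*

$$
\|\xi_i^+\|=\|\xi_i^-\|,\quad\ \langle\xi_i^\pm,M_i\Xi^\mp\rangle=0,\quad\ \langle\xi_i^+,M_i\Xi^+\rangle=\mu_i,\quad\ \langle\xi_i^-,M_i\Xi^-\rangle=\frac{\mu_i}\kappa. \tag{10}
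$$

*Here $1/\infty=0$. Also, $\xi_i^\pm=0$ whenever $\mu_i=0$.*

*Proof.* In the first setting, take orthonormal eigenvectors $\xi_1^+$ and $\xi_1^-$ of $M_1M_1^\top$ for its largest and smallest eigenvalues, and let $\mu_1$ be the largest eigenvalue.

In the second setting, we reduce the claim to one about $G$ (Step 1), settle the cases $\kappa\in\{1,\infty\}$ (Step 2), and treat the remaining case by separation (Step 3).

**Step 1.** It suffices to find $N\times N$ matrices $Z^\pm\succeq0$ with the same nonzero diagonal such that

$$
(GZ^+)_{ii}=\mu_i,\qquad(GZ^-)_{ii}=\mu_i/\kappa,
$$

where $\mu_i\geq0$ is positive exactly when $Z^+_{ii}>0$. Indeed, $\mathbb R^n$ contains two orthogonal $N$-dimensional subspaces. Choose the $\xi_i^+$ in one with Gram matrix $Z^+$, and the $\xi_i^-$ in the other with Gram matrix $Z^-$. Since $M_iM_j^\top=G_{ij}I$, (10) follows.

**Step 2.** If $\kappa=\infty$, then $G$ is singular. Take $x\neq0$ with $Gx=0$, and set $Z^-=xx^\top$, $Z^+=\operatorname{diag}(x_i^2)$ and $\mu_i=G_{ii}x_i^2$. If $\kappa=1$, then $G$ is diagonal, and we take $Z^\pm=I$ and $\mu_i=G_{ii}$.

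**Step 3.** Let $1<\kappa<\infty$, and choose a diagonal $D$ with $D\preceq G\preceq\kappa D$. Since every $G_{ii}>0$, we have $D\succ0$. The spaces

$$
\mathcal V^-=\ker(G-D),\qquad\mathcal V^+=\ker(\kappa D-G)
$$

are nonzero, since otherwise $\kappa$ could be decreased, after rescaling $D$ if necessary. Consider the nonempty compact convex sets

$$
\mathcal C^\pm=\{(Z_{ii})_{i\le N}:\ Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{range}Z\subseteq\mathcal V^\pm\}.
$$

Suppose they are disjoint. Both lie in the hyperplane where the coordinates sum to one, so some linear functional is positive on $\mathcal C^+$ and negative on $\mathcal C^-$. Its coefficients form a diagonal matrix $H$ that is positive definite on $\mathcal V^+$ and negative definite on $\mathcal V^-$.

We use Finsler's lemma: if $X\succeq0$ and $Y$ is positive definite on $\ker X$, then $X+tY\succ0$ for all small $t>0$. To see this, note that unit vectors violating the conclusion as $t\to0$ would have a limit point $x\in\ker X$ with $x^\top Yx\le0$.

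Apply the lemma to the pairs $(G-D,-H)$ and $(\kappa D-G,\kappa H)$. For small $t>0$, we obtain

$$
0\prec D+tH\prec G\prec\kappa(D+tH),
$$

which contradicts the minimality of $\kappa$.

Hence there are $Z^\pm\succeq0$ of trace one, with ranges in $\mathcal V^\pm$ and equal diagonals. They satisfy $GZ^+=\kappa DZ^+$ and $GZ^-=DZ^-$. Take $\mu_i=\kappa D_{ii}Z^+_{ii}$. ∎

**Theorem 3.1.** *If $\kappa<\kappa_\gamma$, then (6) holds blockwise and for the full vectors, and $\cos\angle(g,h)\ge c$ when $g\ne0$.*

*Proof.* We bound each backward signal (Step 1), transfer the bound to the weights (Step 2), and expand it (Step 3).

**Step 1.** Fix a module $l$ with weights. By (5) and Assumption 2.2, $\|z^\star_{l,i}-z_{l,i}\|\le\gamma\|z^\star_{l,i}\|$. Lemma A.2 gives

$$
\|sz^\star_{l,i}-z_{l,i}\|^2\le\kappa_\gamma^{-1}\|sz^\star_{l,i}+z_{l,i}\|^2\quad\text{for all } i. \tag{11}
$$

**Step 2.** Take the $\omega_i$ from (3). For any vectors $x_i$,

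$$
\sum_i\omega_i\|x_i\|^2\le\Big\|\sum_iM_{l,i}^\top x_i\Big\|^2\le\kappa\sum_i\omega_i\|x_i\|^2 .
$$

Together with (9) and (11), this yields

$$
\begin{aligned}
\|sg_l-h_l\|^2&\le\kappa\sum_i\omega_i\|sz^\star_{l,i}-z_{l,i}\|^2\\
&\le\frac\kappa{\kappa_\gamma}\sum_i\omega_i\|sz^\star_{l,i}+z_{l,i}\|^2\le\frac\kappa{\kappa_\gamma}\|sg_l+h_l\|^2.
\end{aligned} \tag{12}
$$

The inequality between the first and last terms also holds for $l=0$, because $g_0=h_0$ and $(1-s)^2/(1+s)^2=\kappa_\gamma^{-2}\le\kappa/\kappa_\gamma$.

**Step 3.** Expanding that inequality gives

$$
(\kappa_\gamma-\kappa)\big(s^2\|g_l\|^2+\|h_l\|^2\big)\le2s(\kappa_\gamma+\kappa)\langle g_l,h_l\rangle .
$$

This is (6) for block $l$, and summing over the blocks gives (6) itself. Since $c>0$, if either $g$ or $h$ vanishes then so does the other. The cosine bound follows from $s^2\|g\|^2+\|h\|^2\ge2s\|g\|\|h\|$. ∎

**Corollary 3.1.** *For one sample, dense modules and $\gamma\le1$, each block has relative error at most $\gamma$, and JFB descends.*

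*Proof.* Omit the sample index. By (4) and (9), a module with weights has $g_l=z_l^\star a^\top$ and $h_l=z_la^\top$. By (5),

$$
\|g_l-h_l\|=\|C_l^\top z_l^\star\|\,\|a\|\le\gamma\|z_l^\star\|\,\|a\|=\gamma\|g_l\| .
$$

Also $g_0=h_0$. Thus $\|g-h\|\le\|g\|$, which is the inequality $2\langle g,h\rangle\ge\|h\|^2$. Since $I-C_l$ is invertible, $g_l\ne0$ implies $h_l\ne0$. Hence $\langle g,h\rangle>0$ whenever $g\ne0$. ∎

**Theorem 3.2.** *The angle bound is attained, and JFB can diverge if $\kappa>\kappa_\gamma$.*

*Proof.* We construct the $B_i$ (Step 1), compute the angle (Step 2), and exhibit an unstable direction (Step 3).

**Step 1.** Put $\tau=\kappa_\gamma^{-1/2}$. With the vectors of Lemma A.3, define

$$
z_i^\star=(\xi_i^-+\tau\xi_i^+)/s,\qquad z_i=\xi_i^--\tau\xi_i^+ .
$$

Then $sz_i^\star-z_i=2\tau\xi_i^+$ and $sz_i^\star+z_i=2\xi_i^-$. The equality case of Lemma A.2 gives $\|z_i^\star-z_i\|=\gamma\|z_i^\star\|$. In dimension $n\ge2$, any two vectors of equal norm are exchanged by a hyperplane reflection. Choose such a reflection $O_i$ with $\gamma O_iz_i^\star=z_i^\star-z_i$, and set $B_i=\gamma O_i$. Then

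$$
(I-B_i^\top)^{-1}z_i=z_i^\star .
$$

**Step 2.** At $\theta=0$, every fixed point is zero. For $\ell(y,u)=\frac12\|u-y\|^2$ and $y_i=-z_i$, we have $v_i=z_i$. By (9),

$$
h=\Xi^--\tau\Xi^+,\qquad sg=\Xi^-+\tau\Xi^+ .
$$

Put $\mu=\sum_i\mu_i>0$. Summing (10) over $i$ shows that $\Xi^+\perp\Xi^-$, $\|\Xi^+\|^2=\mu$ and $\|\Xi^-\|^2=\mu/\kappa$. So $g$ and $h$ are nonzero, and

$$
\cos\angle(g,h)=\frac{1/\kappa-\tau^2}{1/\kappa+\tau^2}=\frac{\kappa_\gamma-\kappa}{\kappa_\gamma+\kappa}.
$$

This proves (a).

**Step 3.** Let $\kappa>\kappa_\gamma$, and put $\zeta=\sum_iM_i^\top z_i=\Xi^--\tau\Xi^+\ne0$. By (10),

$$
\langle z_i^\star,M_i\zeta\rangle=-\nu_i,\qquad\text{where}\quad\nu_i\triangleq\mu_i(\tau^2-1/\kappa)/s .
$$

If $\mu_i>0$, then $\nu_i>0$, and we set $y_i=z_i/\sqrt{\nu_i}$. Otherwise $z_i=0$, and we set $y_i=0$ and omit $i$ from the sums below. Since $u_i=(I-B_i)^{-1}M_i\theta$, the residuals are

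$$
r_i(\theta)\triangleq\langle y_i,u_i\rangle=\langle z_i^\star,M_i\theta\rangle/\sqrt{\nu_i}.
$$

Thus $\mathcal L=\frac12\sum_ir_i^2$ is a convex quadratic with minimum zero, and $h(\theta)=\sum_ir_i(\theta)M_i^\top y_i$ is linear in $\theta$. As $r_i(\zeta)=-\sqrt{\nu_i}$, we obtain $h(\zeta)=-\zeta$.

The transpose of this linear map therefore also has eigenvalue $-1$. So there is $\phi\ne0$ with $\langle\phi,h(\theta)\rangle=-\langle\phi,\theta\rangle$ for all $\theta$. Consequently,

$$
\langle\phi,\theta^t\rangle=\langle\phi,\theta^0\rangle\prod_{j<t}(1+\alpha_j),
$$

and its absolute value tends to infinity unless $\langle\phi,\theta^0\rangle=0$. By Cauchy–Schwarz,

$$
\langle\phi,\theta\rangle^2=\langle\phi,h(\theta)\rangle^2\le2\mathcal L(\theta)\sum_i\langle\phi,M_i^\top y_i\rangle^2 .
$$

Hence $\mathcal L(\theta^t)\to\infty$, which proves (b). ∎

**Corollary 3.2.** *Below the threshold, JFB satisfies the stated deterministic and stochastic bounds.*

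*Proof.* Replacing $\kappa$ by an upper bound only decreases $c$, so (6) holds at each iterate with the common constant.

(a) Smoothness, (6) and the bound on $\alpha$ give

$$
\mathcal L(\Theta-\alpha h)\le\mathcal L(\Theta)-\frac{\alpha c}{2s}\big(s^2\|g\|^2+\|h\|^2\big)+\frac{\beta\alpha^2}2\|h\|^2\le\mathcal L(\Theta)-\frac{\alpha cs}2\|g\|^2 .
$$

Sum over the iterations and use $\mathcal L\ge0$.

(b) Put $q=(c/s)h_d$. By (6),

$$
\|g_d-q\|^2=\|g_d\|^2-\frac{2c}s\langle g_d,h_d\rangle+\frac{c^2}{s^2}\|h_d\|^2\le(1-c^2)\|g_d\|^2 .
$$

In particular, $\|q\|\le2\|g_d\|$. Conditionally on the current iterate, Young's inequality gives

$$
\langle\nabla\mathcal L,\mathbb Eq\rangle\ge\tfrac12\|\nabla\mathcal L\|^2-\tfrac12\mathbb E\|q-g_d\|^2\ge\tfrac\delta2\|\nabla\mathcal L\|^2-\tfrac{1-c^2}2V_0 .
$$

Smoothness then yields

$$
\mathbb E\mathcal L(\Theta-\alpha q)\le\mathcal L(\Theta)-\alpha\big(\tfrac\delta2-2\beta\alpha V\big)\|\nabla\mathcal L\|^2+\alpha\big(\tfrac{1-c^2}2+2\beta\alpha\big)V_0 .
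$$

Use $2\beta\alpha V\le\delta/4$, take total expectations, and sum. ∎

**Proposition 3.1.** *For one sample and nonexpansive modules, it suffices to bound the tail sums of the extreme eigenvalues.*

*Proof.* Omit the sample index and put $b_l=\|sz_l^\star-z_l\|^2$. Since

$$
sz_l^\star-z_l=A_{l+1}^\top(sz_{l+1}^\star-z_{l+1}),
$$

we have $b_1\le\dots\le b_L$. Set $b_0=0$. Multiply the $j$-th hypothesis by $b_j-b_{j-1}\ge0$ and sum over $j$. This gives the second inequality in

$$
\sum_{l\ge1}\|sg_l-h_l\|^2\le\sum_{l\ge1}\lambda_{\max}(K_l)b_l\le\bar\kappa\sum_{l\ge1}\lambda_{\min}(K_l)b_l\le\frac{\bar\kappa}{\kappa_\gamma}\sum_{l\ge1}\|sg_l+h_l\|^2 .
$$

The first inequality follows from (9), and the last from (9) and (11). Modules without weights have $K_l=0$ and contribute nothing. Add the block $l=0$ and expand, as in the proof of Theorem 3.1. ∎

**Proposition 3.2.** *The certificate (a), the whitening rule (b) and the obstruction (c) hold.*

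*Proof.* Omit the module index on $z$, $z^\star$ and $M$.

(a) Completing the square in $\|z_i^\star-z_i\|^2\le\gamma^2\|z_i^\star\|^2$ gives $\|s^2z_i^\star-z_i\|\le\gamma\|z_i\|$. By (9),

$$
s^2\langle g_l,h_l\rangle-\|h_l\|^2=\sum_i\langle s^2z_i^\star-z_i,M_ih_l\rangle .
$$

Apply Cauchy–Schwarz to each term.

(b) The definition gives $\tilde h_la_i=z_i$ for each $i$. Hence

$$
\langle g_l,\tilde h_l\rangle=\sum_i\langle z_i^\star,z_i\rangle\ge(1-\gamma)\sum_i\|z_i^\star\|^2,
$$

which is positive if $g_l\ne0$.

(c) After relabeling, let $\sum_ix_ia_i=0$ with $x_1\ne0$. Fix a unit vector $e$. Take $\theta=0$, the squared loss and $y_i=-x_ie$, so that $u_i=0$ and $z_i=x_ie$. Set $B_i=0$ for $i\ge2$ and $B_1=bI$, where $b=\gamma/(1+2\gamma)$ or $b=-\gamma$. These two choices give $(1-b)^{-1}=1\pm\gamma/(1+\gamma)$. Therefore

$$
g=\pm\frac\gamma{1+\gamma}\,x_1ea_1^\top .
$$

The two gradients are nonzero and opposite. ∎

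**Theorem 3.3.** *Condition (8) suffices for Neumann backpropagation, and no $k$-term scheme has a larger threshold.*

*Proof.* We prove sufficiency (Step 1), hide part of the exact signal from the scheme (Step 2), and choose a Gram matrix that exposes the error (Step 3). Step 2 is a resisting oracle in the manner of Nemirovski and Yudin (1983).

**Step 1.** With $w=(I-B^\top)^{-1}v$, we have $\sum_{j<k}(B^\top)^jv=(I-(B^\top)^k)w$. By Lemma A.1, the signal reaching module $l$ is $(I-(C_l^\top)^k)z_l^\star$. Its relative error is at most $\gamma^k$, so the proof of Theorem 3.1 applies with $\gamma^k$. The condition $\kappa<\kappa_{\gamma^k}$ is equivalent to $(\kappa-1)/(\kappa+1)<\sqrt{1-\gamma^{2k}}$, which is (8).

**Step 2.** Suppose the reverse strict inequality holds. Choose $m>k$ so large that

$$
\sqrt{\frac{1-\gamma^{2k}}{1-\gamma^{2m}}}<\frac{\kappa-1}{\kappa+1}, \tag{13}
$$

and let $n\ge m+k$. We may assume that the scheme makes exactly $k-1$ queries. We construct orthonormal vectors $f_0,\dots,f_{m-1}$ and set

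$$
v=f_0,\qquad B^\top=\gamma\sum_{j=0}^{m-2}f_{j+1}f_j^\top .
$$

Fix any unit vector $f_0$. When the $j$-th query $x_j$ arrives, choose $f_j$ orthogonal to $f_0,\dots,f_{j-1}$ and to $x_1,\dots,x_j$. After the scheme returns $z$, choose $f_k,\dots,f_{m-1}$ orthogonal to the earlier $f_i$, to all queries, and to $z$.

Since $x_j\perp f_i$ for every $i\ge j$, both $Bx_j$ and $B^\top x_j$ are determined by $x_j$ and $f_0,\dots,f_j$. Each query can thus be answered consistently with the final $B$, which has norm $\gamma$.

The exact signal is $w=\sum_{j<m}\gamma^jf_j$. If $z\ne0$, then $z\perp f_k,\dots,f_{m-1}$ implies that $\chi\triangleq\cos\angle(w,z)$ is at most the left side of (13).

**Step 3.** If $z\ne0$, let $\hat w$ and $\hat z$ be the normalizations of $w$ and $z$, and let $q$ be the unit vector along $\hat w-\hat z$. If $z=0$, let $q$ be any unit vector. The matrix $K=I+(\kappa-1)qq^\top$ has condition number $\kappa$.

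Use network (7) with $M_1=K^{1/2}$, $\theta=0$, the squared loss and label $-v$. Then $g=K^{1/2}w\ne0$. If $z=0$, the scheme does not descend. Otherwise,

$$
\frac{\langle g,M_1^\top z\rangle}{\|w\|\|z\|}=\langle\hat w,K\hat z\rangle=\chi-\frac{(\kappa-1)(1-\chi)}2=\frac{(\kappa+1)\chi-(\kappa-1)}2<0,
$$

by (13). The scheme's direction is then an ascent direction. ∎
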